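# Top-k Error Feedback with Polyak Stepsizes: Exact Damping Threshold and Last-Iterate Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Error feedback can be combined with the Polyak stepsize if the stepsize is multiplied by a damping factor $c$. For Top-$k$ sparsification in dimension $d\gg k$, the existing theory prescribes $c\approx k/(4d)$. We determine how much damping is needed for EF21-P with exact subgradients and zero initial error, when $n=d/k$ is an integer.

The method converges on every convex function with a minimizer if and only if $c<2/n$. Above this value it diverges exponentially on the $\ell_1$ norm, with $\pm1$-valued subgradients, from almost every starting point. On $G$-Lipschitz problems with initial distance $R$, the choice $c=1/n$ gives error $GR\sqrt{n/K}$ for the average of $K$ iterates. In high dimension, no stepsize rule improves the leading constant.

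For $c<2/n$, if the returned subgradients have comparable norms, the worst-case error of the last iterate over all dimensions is of order $GR\,(n/K)^{(2-cn)/4}$. Without a condition on these norms, the last iterate has no uniform rate. The upper bounds follow from the observation that sorting turns the Top-$k$ error into a delay line of length $n$.

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d} f(x) \tag{1}$$

with access to function values and to a subgradient $g(x)\in\partial f(x)$. Two assumptions hold throughout.

**Assumption 1.** *$f:\mathbb R^d\to\mathbb R$ is convex.*

**Assumption 2.** *$f$ attains its minimum $f_\star$ at a point $x_\star$ within distance $R$ of the starting point.*

### 1.1 Error feedback

Error feedback (Seide et al., 2014) stores the part of an update that a compressor discards and sends it later. Its analyses usually describe the compressor $\mathcal C$ by a single number $\alpha$, through the contraction inequality $\|\mathcal C(y)-y\|^2\le(1-\alpha)\|y\|^2$. The standard example is Top-$k$, which keeps the $k$ entries of largest magnitude and has $\alpha=k/d$.

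### 1.2 Damped Polyak stepsizes

Our starting point is the paper *Error Feedback for Smooth and Nonsmooth Convex Optimization with Constant, Decreasing and Polyak Stepsizes*, cited below as Anonymous (2024). It runs the error feedback method EF21-P with the Polyak stepsize multiplied by $c=1/B_\star$, where

$$B_\star=\frac{1+\sqrt{1-\alpha}}{1-\sqrt{1-\alpha}}\approx\frac4\alpha .$$

For $G$-Lipschitz $f$, it bounds the error of the averaged iterate by $GR\sqrt{B_\star/K}$. Its descent inequality gives convergence for all $c<2/B_\star$.

Without compression, every $c<2$ is admissible (Polyak, 1987). Keeping one percent of the coordinates therefore shrinks the certified range about 400-fold. We ask: *how much of this damping does Top-$k$ need, and how does the damping affect the last iterate?*

### 1.3 Contributions

In this summary $n=d/k$ is an integer, subgradients are exact, and the initial error is zero.

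**A descent inequality with constant $n$.** We replace $B_\star\approx4n$ by $n$, using a Lyapunov function that weights each entry of the error according to its rank (Lemma 1).

**The exact damping threshold.** The method converges on all convex problems if and only if $c<2/n$ (Theorems 1 and 2). In particular, the undamped Polyak stepsize can diverge exponentially whenever $n\ge3$.

**The sharp constant for the averaged iterate.** With $c=1/n$, the error on Lipschitz problems is at most $GR\sqrt{n/K}$. In high dimension, no positive stepsizes guarantee less than $GR\sqrt{n/(K+2n)}$ (Theorem 3).

**The exact last-iterate exponent.** For $c<2/n$ and subgradients of comparable norms, the worst-case exponent over all dimensions is $(2-cn)/4$ (Theorem 4). It vanishes at the threshold. The condition on the norms cannot be dropped (Proposition 1).

| Work | Compressor | Damping | Averaged iterate | Last iterate |
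|---|---|---|---|---|
| Anonymous (2024) | any $\alpha$-contractive | $c<2/B_\star$ suffices | $\le GR\sqrt{B_\star/K}$ | – |
| Islamov et al. (2025) | worst $\alpha$-contractive | – | $\Theta(GR/\sqrt{\alpha K})$ | – |
| Zamani & Glineur (2024) | none | $c=1$ | – | exponent $1/4$ |
| This paper | Top-$k$, $d=nk$ | $c<2/n$, necessary and sufficient | $\le GR\sqrt{n/K}$, sharp constant | exponent $(2-cn)/4$ |

Table 1: Results for Lipschitz convex problems. Our last-iterate exponent assumes comparable subgradient norms. Our lower bounds on rates let $d$ grow with $K$.

### 1.4 Notations

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector. Iterations are indexed by $t$. We set

$$n=\lceil d/k\rceil,\qquad \theta=cn,\qquad f_t=f(w_t)-f_\star,\qquad g_t=g(w_t),\qquad \bar w_K=\frac1K\sum_{t=0}^{K-1}w_t .$$

## 2 Related Work

**Error feedback for nonsmooth problems.** Karimireddy et al. (2019) analyzed constant stepsizes. Sokolov & Richtárik (2024) extended the results of Anonymous (2024) to several workers, with the same constant $B_\star$. Islamov et al. (2025) proved a lower bound of order $GR/\sqrt{\alpha K}$ for zero-respecting methods and a worst-case compressor. They also used the $\ell_1$ norm to show that compressed gradient descent and EF21 fail with Top-1. Our counterexample uses the same function, but concerns the method that converges in their comparison.

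**Tight analyses and delays.** Berg Thomsen et al. (2025, 2026) give tight analyses of error feedback for smooth problems over the class of contractive compressors. We study one compressor, and obtain guarantees that are false for that class. Stich & Karimireddy (2020) treat compression and delays in a common framework. Lemma 1 makes this analogy exact for Top-$k$.

**Last iterates.** Zamani & Glineur (2024) identified the exponent $1/4$ for the uncompressed Polyak method, which corresponds to $n=\theta=1$ in Theorem 4. Our upper bound uses the moving comparison point of Zamani & Glineur (2023). Our lower bound uses a maximum of negatively correlated linear functions, as do these works and Harvey et al. (2019). The additions here are the dependence on $\theta$, the control of the compression error, and a realization of the correlations by sign vectors, which lets us predict what Top-$k$ selects.

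## 3 EF21-P with Top-k Sparsification

Let $\mathcal C$ be Top-$k$, with ties resolved in favor of smaller indices. EF21-P (Gruntkowska et al., 2023) starts from $x_0=w_0$ and iterates

$$x_{t+1}=x_t-\gamma_tg_t,\qquad w_{t+1}=w_t+\mathcal C(x_{t+1}-w_t). \tag{2}$$

The Polyak stepsize with damping factor $c>0$ is

$$\gamma_t=c\,\frac{f(w_t)-f_\star}{\|g_t\|^2}, \tag{3}$$

with $\gamma_t=0$ if $g_t=0$. In terms of the step $s_t=\gamma_tg_t$ and the error $e_t=x_t-w_t$, update (2) reads

$$p_t=e_t-s_t,\qquad w_{t+1}=w_t+\mathcal C(p_t),\qquad e_{t+1}=p_t-\mathcal C(p_t).$$

We set $\gamma_t=0$ and $s_t=0$ for $t<0$.

**Contraction alone cannot improve on $2/B_\star$.** Let $\rho=\sqrt{1-\alpha}\in(0,1)$ and $f(x)=|x|$, and replace $\mathcal C$ by the $\alpha$-contractive map $y\mapsto(1+\rho)y$. Then (2)–(3) is a linear recursion in $(x_t,w_t)$. Its characteristic polynomial equals $2(1-\rho)-c(1+\rho)$ at $-1$, so it has a root below $-1$ when $c>2/B_\star$. The start $(1,1)$ is not an eigenvector, and hence its orbit diverges. Any larger range of $c$ must use further properties of the compressor.

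## 4 Analysis via the Sorted Error

Given $y\in\mathbb R^d$, pad it with zeros to length $nk$, sort the magnitudes of its entries, and cut the list into $n$ groups of size $k$. Let $\sigma_1(y)\le\dots\le\sigma_n(y)$ be the Euclidean norms of the groups. Removing the $k$ largest entries shifts the vector $\sigma(y)$ by one position. After sorting, therefore, whatever enters the error leaves it within $n$ steps, although an individual coordinate may wait indefinitely.

Define

$$\Psi_t=\sum_{j=1}^{n-1}\frac nj\,\sigma_{j+1}(e_t)^2,\qquad \Phi_t=\Psi_t-\|e_t\|^2,\qquad V_t(z)=\|x_t-z\|^2+\Phi_t .$$

**Lemma 1 (Descent inequality for Top-$k$).** *Let $1\le k\le d$, and let the steps $s_t$ be arbitrary vectors. Then $\Phi_t\ge\|e_t\|^2/n$, and for every $z\in\mathbb R^d$,*

$$V_{t+1}(z)\le V_t(z)-2\langle s_t,w_t-z\rangle+n\|s_t\|^2. \tag{4}$$

*Moreover, the error has finite memory:*

$$\Psi_t\le n\sum_{i=1}^{n-1}\|s_{t-i}\|^2. \tag{5}$$

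With $z=x_\star$ and convexity, (4) becomes the descent inequality of Anonymous (2024) with $n$ in place of $B_\star$. That paper's bounds for constant and decreasing stepsizes therefore also hold for Top-$k$ with the constant $n$ when $x_0=w_0$.

## 5 Theorems for the Damping Threshold

All proofs are in the appendix.

### 5.1 Below the threshold

**Theorem 1 (Convergence).** *Let $1\le k\le d$, and run (2)–(3) with $0<\theta<2$. Then $f(w_t)\to f_\star$. In addition:*

1. (**Nonsmooth case**). *If $f$ is $G$-Lipschitz, then*
$$f(\bar w_K)-f_\star\le GR\sqrt{\frac{n}{\theta(2-\theta)K}} .$$

2. (**Smooth case**). *If $\nabla f$ is $L$-Lipschitz, then*
$$f(\bar w_K)-f_\star\le\frac{2nLR^2}{\theta(2-\theta)K}.$$

Both bounds are smallest at $c=1/n$. As $k/d\to0$, this stepsize is four times that of Anonymous (2024), and the two bounds improve by factors of two and four.

### 5.2 At and above the threshold

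**Theorem 2 (Divergence).** *Let $d=nk$ and $f(x)=\|x\|_1$. Let $g(x)=\operatorname{sign}(x)$, with $\operatorname{sign}(0)=1$. Run (2)–(3) with $\theta\ge2$. For Lebesgue-almost every starting point there is $C>0$ such that*

$$\max_{0\le r\le 2n-2}f(w_{t-r})\ \ge\ C\left(1+\frac{\theta-2}{2n^2}\right)^{t}\qquad\text{for all }t\ge2n-2.$$

Thus $f(w_t)\not\to f_\star$ when $\theta=2$. When $\theta>2$, the averages $\bar w_K$ are unbounded as well, since bounded averages would force $\|w_t\|=O(t)$.

Theorems 1 and 2 show that the threshold is exactly $2k/d$ when $k$ divides $d$. For other $k$, applying Theorem 2 to the first $k\lfloor d/k\rfloor$ coordinates places the threshold between $2/\lceil d/k\rceil$ and $2/\lfloor d/k\rfloor$.

### 5.3 Arbitrary stepsizes

**Theorem 3 (Sharp constant).** *Let $n,K\ge1$, let $k\ge K/n+2$ be a power of two, and let $d=nk$. There are a $G$-Lipschitz convex function, a subgradient oracle and a starting point with the following property. For every sequence of positive stepsizes in (2), every $w$ in the affine hull of $w_0,\dots,w_K$ satisfies*

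$$f(w)-f_\star\ge GR\sqrt{\frac{n}{K+2n}} .$$

As $K/n\to\infty$, this matches Theorem 1 at $\theta=1$, including the constant. In the worst case, $K$ steps with Top-$k$ are asymptotically worth $K/n$ uncompressed subgradient steps, which transmit the same number of coordinates.

## 6 Theorems for the Last Iterate

For the averaged iterate, a damping factor below the threshold only affects the constant in Theorem 1. For the last iterate it determines the exponent.

**Theorem 4 (Last iterate).** *Run (2)–(3) with $0<\theta<2$, and let $K\ge n$.*

1. (**Upper bound**). *Let $1\le k\le d$, let $f$ be $G$-Lipschitz, and suppose that $\|g_t\|\ge G/\chi$ for all $t<K$ and some $\chi\ge1$. Then*
$$f(w_K)-f_\star\le C(\theta,\chi)\,GR\left(\frac nK\right)^{(2-\theta)/4},$$
*where $C(\theta,\chi)$ depends only on $\theta$ and $\chi$.*

2. (**Lower bound**). *For every $n$ and $K\ge n$, there are an integer $k$ and a $G$-Lipschitz convex instance in dimension $d=nk$, with $\|g_t\|=G$ for all $t\le K$, such that*
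$$f(w_K)-f_\star\ge\frac{GR}{20}\left(\frac nK\right)^{(2-\theta)/4}.$$

The norm condition concerns only the subgradients that are returned. For example, until a solution is reached, it holds with $\chi=1$ for feasibility objectives $\max_i\operatorname{dist}(x,Q_i)$ with closed convex sets $Q_i$, if the oracle differentiates one maximizing term.

The choice $c=1/n$ is best for the average and gives the last-iterate exponent $1/4$. The choice $c=1/B_\star$ gives an exponent that tends to $7/16$ as $k/d\to0$. No constant damping factor gives the exponent $1/2$.

**Proposition 1 (No rate without the norm condition).** *Let $0<c<2$, $K\ge2$, $d\ge K+1$ and $1\le k\le d$. There is a $G$-Lipschitz convex instance on which (2)–(3) gives $f(w_K)-f_\star\ge cGR/3$.*

This includes $k=d$ and $c=1$, so some condition on the subgradient norms is needed even without compression.

## 7 Conclusion

When $k$ divides $d$, EF21-P with Top-$k$ has the worst-case behavior of the uncompressed Polyak method under the substitution $(c,K)\mapsto(cd/k,\ Kk/d)$. We proved this for the stability threshold, for the best leading constant of the averaged iterate, and for the last-iterate exponent under comparable subgradient norms.

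**Future works.** We have not determined the exact threshold when $k$ does not divide $d$, the threshold for random sparsification, or the best constant in the smooth case. The dimension in the lower bound of Theorem 4 is very large, and we have not tried to reduce it.

## A Basic Facts

With $\sigma_0\equiv0$, the map $\sigma$ satisfies

$$\|\sigma(y)\|=\|y\|,\qquad \|\sigma(y)-\sigma(y')\|\le\|y-y'\|,\qquad \sigma_j(y-\mathcal C(y))=\sigma_{j-1}(y). \tag{6}$$

The first and third properties are immediate. The second holds because $\sigma$ is a composition of nonexpansive maps: taking absolute values, sorting (by the rearrangement inequality), and taking group norms (by the triangle inequality).

For the lower bounds, let $d=nk$ and split the coordinates into $n$ consecutive blocks of size $k$. We say that step $t$ *writes* the coordinates selected by $\mathcal C(p_t)$.

**Lemma 2 (Cyclic selection).** *Suppose that each block of $g(w)$ depends only on the same block of $w$. Suppose also that $\gamma_j>0$ and $g_j\in\{\pm1\}^d$ for all $0\le j\le t$. Then step $t$ writes block $(t\bmod n)+1$. It subtracts from this block $\Delta_t$ times the same block of $g_t$, where*

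$$\Delta_t=\gamma_{t-n+1}+\dots+\gamma_t .$$

*Proof.* We use induction on $t$. A block of $w$ does not change between writes, and so neither does its subgradient. Every entry of that block of $p_t$ therefore has magnitude equal to the sum of the stepsizes since the block was last written, or since the start. Top-$k$ selects the block that has waited longest. Ties occur only among blocks that have never been written, and they go to the first such block. ∎

## B Proofs for the Damping Threshold

### B.1 Proof of Lemma 1

By (6) and $e_0=0$, we have $\sigma_1(e_t)=0$ for all $t$. Each weight $n/j$ in $\Psi_t$ is at least $1+1/n$, so $\Phi_t\ge\|e_t\|^2/n$.

**Step 1: The delay line.** Put $\delta_t=\sigma(p_t)-\sigma(e_t)$, with $\delta_t=0$ for $t<0$. By (6), $\|\delta_t\|\le\|s_t\|$ and

$$\sigma_{j+1}(e_{t+1})=\sigma_j(p_t)=\sigma_j(e_t)+\delta_{t,j}\qquad(1\le j\le n-1).$$

Unrolling gives $\sigma_{j+1}(e_t)=\sum_{i=1}^j\delta_{t-i,\,j+1-i}$. By Cauchy–Schwarz,

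$$\frac{\sigma_{j+1}(e_t)^2}{j}\le\sum_{i=1}^j\delta_{t-i,\,j+1-i}^2 .$$

When we sum over $j$, each entry of $\delta_{t-1},\dots,\delta_{t-n+1}$ appears at most once. This proves (5).

**Step 2: Bound the transmitted vector.** For $j\ge2$, Cauchy–Schwarz gives

$$\frac{\sigma_j(p_t)^2}{j}\le\frac{\sigma_j(e_t)^2}{j-1}+\delta_{t,j}^2,$$

and for $j=1$ we have $\sigma_1(p_t)^2=\delta_{t,1}^2$. Multiply by $n$, sum over $1\le j\le n$, and use $\sigma_n(p_t)=\|\mathcal C(p_t)\|$:

$$\Psi_{t+1}+\|\mathcal C(p_t)\|^2\le\Psi_t+n\|s_t\|^2. \tag{7}$$

**Step 3: Derive the descent inequality.** Since $x_t=w_t+e_t$ and $p_t=e_t-s_t$,

$$\|x_{t+1}-z\|^2=\|x_t-z\|^2-2\langle s_t,w_t-z\rangle+\|p_t\|^2-\|e_t\|^2.$$

Substitute $\|p_t\|^2=\|e_{t+1}\|^2+\|\mathcal C(p_t)\|^2$ and add (7). This gives (4). ∎

### B.2 Proof of Theorem 1

Apply (4) with $z=x_\star$, and use $\langle g_t,w_t-x_\star\rangle\ge f_t$ and (3). Then $V_t(x_\star)$ is nonincreasing, and

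$$\frac{\theta(2-\theta)}{n}\sum_{t:\,g_t\neq0}\frac{f_t^2}{\|g_t\|^2}\le V_0(x_\star)\le R^2. \tag{8}$$

Because $\Phi_t\ge\|e_t\|^2/n$, the iterates are bounded, and hence so are the $g_t$. Therefore $\sum_tf_t^2<\infty$ and $f_t\to0$.

By convexity, $f(\bar w_K)-f_\star\le\frac1K\sum_{t<K}f_t$. In the nonsmooth case, combine (8) with $\|g_t\|\le G$ and Cauchy–Schwarz. In the smooth case, combine (8) with $\|g_t\|^2\le2Lf_t$. ∎

### B.3 Proof of Theorem 2

Here $f_t=\|w_t\|_1$ and $\gamma_t=cf_t/d$. Lemma 2 applies as long as no iterate is zero.

**Step 1: Almost no orbit hits zero.** If $n=1$, then $f_{t+1}\ge(c-1)f_t>0$ whenever $w_t\ne0$.

Let $n\ge2$, and put $S_t=(w_t,\gamma_{t-1},\dots,\gamma_{t-n+1})$. Fix the sign vector $g_t$, and let $\tilde g_t$ agree with it on the block written at step $t$ and vanish elsewhere. The relations

$$\gamma_t=\frac cd\langle g_t,w_t\rangle,\qquad w_{t+1}=w_t-\Delta_t\tilde g_t$$

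define a linear map $S_t\mapsto S_{t+1}$. This map is injective. Indeed, if $S_{t+1}=0$, then $w_t=\gamma_{t-n+1}\tilde g_t$ and $0=\gamma_t=(c/n)\gamma_{t-n+1}$, so $S_t=0$.

Hence, for each $t$ and each sequence of sign vectors, $w_0\mapsto S_t$ is linear and injective. The starts that follow this sequence and first reach zero at time $t$ lie in a subspace of dimension at most $n-1<d$. A countable union of such subspaces has measure zero. From now on we assume that $f_t>0$ for all $t$.

**Step 2: A linear inequality.** Let $t\ge2n-1$. The steps $t-n,\dots,t-1$ write each block exactly once. Therefore

$$f_t+f_{t-n}\ge\|w_t-w_{t-n}\|_1=k\sum_{i=0}^{n-1}\Delta_{t-1-i}=\frac{\theta}{n^2}\sum_{i,j=0}^{n-1}f_{t-1-i-j}.$$

Let $X=1+I+J$, where $I$ and $J$ are independent and uniform on $\{0,\dots,n-1\}$. Let $Y$ be uniform on $\{0,n\}$. The inequality above says that

$$\mathrm E[f_{t-Y}]\ge\frac\theta2\,\mathrm E[f_{t-X}]. \tag{9}$$

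**Step 3: A positive quantity that cannot decrease.** For $0\le r\le2n-2$, put

$$\psi_r=\mathrm P(X>r)-\mathrm P(Y>r).$$

The variable $X$ is symmetric about $n$ and has an atom there. So for $r<n$ we have $\mathrm P(X>r)>1/2=\mathrm P(Y>r)$. For $r\ge n$ we have $\psi_r=\mathrm P(X>r)>0$. Thus $0<\psi_r\le1$ throughout.

Define $\Lambda_t=\sum_{r=0}^{2n-2}\psi_rf_{t-r}>0$. For $Z\in\{X,Y\}$, telescoping gives

$$\sum_r\mathrm P(Z>r)(f_{t-r}-f_{t-r-1})=f_t-\mathrm E[f_{t-Z}].$$

Together with (9), this yields

$$\Lambda_t-\Lambda_{t-1}=\mathrm E[f_{t-Y}]-\mathrm E[f_{t-X}]\ge\frac{\theta-2}{2}\,\mathrm E[f_{t-X}]\ge\frac{\theta-2}{2n^2}\,\Lambda_{t-1}.$$

The last step uses $\mathrm P(X=r+1)\ge n^{-2}\ge n^{-2}\psi_r$. Iterate from $t=2n-1$ and use $\Lambda_t\le(2n-1)\max_{r\le 2n-2}f_{t-r}$. ∎

### B.4 Proof of Theorem 3

We first describe a family of instances that is also used for Theorem 4. Let $N=\lfloor K/n\rfloor$. Suppose that $h_0,\dots,h_{N+1}\in\{\pm1\}^k$ and $y\in\mathbb R^k$ satisfy

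$$\langle h_i,y\rangle=k\ \text{ for all } i,\qquad \langle h_i,h_j\rangle=-k\kappa_i\ \text{ for } i<j, \tag{10}$$

where $0\le\kappa_0\le\dots\le\kappa_N$. Writing $w^1,\dots,w^n$ for the blocks of $w$, define

$$f(w)=\sum_{\beta=1}^n\phi(w^\beta),\qquad \phi(u)=\max\Big\{0,\ \max_i\langle h_i,u\rangle\Big\}. \tag{11}$$

In each block, the oracle returns the active $h_i$ of smallest index, or zero if none is active. We start at $(y,\dots,y)$. Then $x_\star=0$, $f_\star=0$, $G=\sqrt d$ and $R=\sqrt n\,\|y\|$.

**Lemma 3.** *Run (2) on (11) with positive stepsizes for at most $(N+1)n$ steps. The blocks are written cyclically. A block that has been written $i$ times has subgradient $h_i$ and equals a vector $u$ with*

$$u=y-\sum_{l<i}\Delta^{(l)}h_l,\qquad \phi(u)=k\Big(1+\sum_{l<i}\kappa_l\Delta^{(l)}\Big).$$

*Here $\Delta^{(l)}>0$ is the value of $\Delta_t$ at the block's $(l+1)$-th write.*

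*Proof.* We argue by induction on the number of steps, using Lemma 2. Suppose that a block has the stated form. For $j\ge i$, (10) shows that $\langle h_j,u\rangle$ equals the claimed value, which is positive. For $j<i$,

$$\frac{\langle h_j,u\rangle}{k}=1-\Delta^{(j)}+\sum_{l<i,\ l\ne j}\kappa_{\min(l,j)}\Delta^{(l)},$$

which gives a strictly smaller value. So the oracle returns $h_i$, and the next write has the stated form. ∎

To prove Theorem 3, take the $h_i$ to be distinct rows of a Hadamard matrix of order $k\ge N+2$, and let $y=\sum_ih_i$. Then (10) holds with all $\kappa_i=0$, and $GR=d\sqrt{N+2}$.

In $K$ steps, each block moves only along $h_0,\dots,h_N$. Every $w$ in the affine hull of the iterates therefore has $\langle h_{N+1},w^\beta\rangle=k$ for all $\beta$. Hence

$$f(w)\ge d=\frac{GR}{\sqrt{N+2}}\ge GR\sqrt{\frac n{K+2n}}.\qquad∎$$

## C Proofs for the Last Iterate

Throughout the proof of Theorem 4, $b=(2-\theta)/4\in(0,1/2)$.

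### C.1 Proof of Theorem 4: upper bound

Rescale $f$ so that $G=1$, and put $r_t=\|g_t\|^{-2}\in[1,\chi^2]$. Then $\gamma_t=cr_tf_t$ and $\|s_t\|^2=c^2r_tf_t^2$. If $f(z)-f_\star\le\ell$, then (4) and convexity give

$$V_{t+1}(z)\le V_t(z)-cr_t\,(4bf_t^2-2f_t\ell). \tag{12}$$

**Step 1: A moving comparison point.** Let $q=\lceil196\chi^4\rceil$, and define

$$m_t=qn+\sum_{j=t}^{K-1}r_j,\qquad \tau_t=\frac{br_t}{m_t}\in(0,1),\qquad A_t=\frac{cm_t}{b}.$$

Starting from $z_0=x_\star$ and $\ell_0=0$, set

$$z_{t+1}=(1-\tau_t)z_t+\tau_tw_t,\qquad \ell_{t+1}=(1-\tau_t)\ell_t+\tau_tf_t .$$

By convexity, $f(z_t)-f_\star\le\ell_t$. Let $W_t=V_t(z_t)+A_t\ell_t^2$, so that $W_0\le R^2$.

Since $A_t-A_{t+1}=cr_t/b$ and $A_t\tau_t=cr_t$,

$$\begin{aligned}
&A_t(\ell_{t+1}-\tau_tf_t)^2-A_{t+1}\ell_{t+1}^2+cr_t(4bf_t^2-2f_t\ell_{t+1})\\
&\qquad=\frac{cr_t}{b}(\ell_{t+1}-2bf_t)^2+A_t\tau_t^2f_t^2\ \ge\ 0.
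\end{aligned}$$

Combine this with (12) at $z=z_{t+1}$:

$$W_{t+1}\le\|(1-\tau_t)(x_t-z_t)+\tau_te_t\|^2+\Phi_t+(1-\tau_t)^2A_t\ell_t^2 .$$

The right side is the squared norm of the vector

$$(1-\tau_t)\big(x_t-z_t,\sqrt{\Phi_t},\sqrt{A_t}\,\ell_t\big)+\tau_t\big(e_t,\sqrt{\Phi_t},0\big).$$

The triangle inequality therefore gives

$$\sqrt{W_{t+1}}\le(1-\tau_t)\sqrt{W_t}+\tau_t\sqrt{\Psi_t}.$$

Let $v_t=(m_t+\chi^2)^{-b}$. Since $m_{t+1}+\chi^2\ge m_t$, we have

$$v_{t+1}\le m_t^{-b},\qquad \frac{v_t}{v_{t+1}}\ge\Big(1+\frac{r_t}{m_t}\Big)^{-b}\ge1-\tau_t .$$

Thus $D=\max_{0\le t\le K}v_t\sqrt{W_t}$ satisfies

$$D\le v_0R+\sum_{t<K}v_{t+1}\tau_t\sqrt{\Psi_t}. \tag{13}$$

**Step 2: Bound the remaining compression errors.** Fix $t$ and sum (12) over the steps $t,\dots,K-1$, with $z=z_t$ and $\ell=\ell_t$ held fixed. Using $4bf^2-2f\ell\ge2bf^2-\ell^2/(2b)$, we obtain $2bc\sum_{j=t}^{K-1}r_jf_j^2\le W_t$. That is,

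$$\sum_{j=t}^{K-1}\|s_j\|^2\le\frac{c}{2b}W_t\le\frac{W_t}{nb}. \tag{14}$$

Let $t^-=\max\{t-n,0\}$. Since $m_t\ge n\chi^2$, we have $m_{t^-}+\chi^2\le3m_t$. Consequently

$$\max\{W_t,W_{t^-}\}\le4D^2m_t^{2b}. \tag{15}$$

Now (5), (14) and (15) give

$$\sum_{j=t}^{K}\Psi_j\le n^2\sum_{j=t^-}^{K-1}\|s_j\|^2\le\frac{4n}{b}D^2m_t^{2b}. \tag{16}$$

**Step 3: Absorb the errors.** For $H=2^iqn$ with $i\ge0$, consider the indices $t<K$ with $H\le m_t<2H$. There are at most $H$ of them, because $r_t\ge1$. Each has $v_{t+1}\le H^{-b}$ and $\tau_t\le b\chi^2/H$. Apply Cauchy–Schwarz, and then (16) at the first such index. Their contribution to (13) is at most

$$H^{-b}\cdot\frac{b\chi^2}{H}\cdot\sqrt H\cdot\sqrt{\frac{4n}{b}}\,D\,(2H)^b\le2\chi^2D\sqrt{\frac nH},$$

where we used $2^b\sqrt b\le1$. The sum over $i$ is at most $7\chi^2D/\sqrt q\le D/2$. Hence

$$D\le2v_0R\le2RK^{-b}.$$

**Step 4: Bound the final error.** Since $f$ is 1-Lipschitz,

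$$f_K\le\ell_K+\|x_K-z_K\|+\|e_K\|.$$

We have $A_K=\theta q/b\ge\theta$, so $\ell_K^2\le W_K/\theta$. Also $\|x_K-z_K\|^2\le W_K$. By (5) and (14), $\|e_K\|^2\le\Psi_K\le W_{K^-}/b$. Applying (15) with $m_K=qn$ gives

$$f_K\le4q^b\big(1+\theta^{-1/2}+b^{-1/2}\big)\,R\,(n/K)^b.\qquad∎$$

### C.2 Proof of Theorem 4: lower bound

We use instance (11) with $N=\lfloor K/n\rfloor\ge1$ and

$$\kappa_i=\frac1{4(N+3-i)},\qquad 0\le i\le N.$$

**Step 1: Random signs with the required correlations.** Choose a rational number $\mu$ with

$$\frac1{4\sqrt{N+3}}\le\mu\le\frac1{2\sqrt{N+3}} .$$

We construct a martingale $M_0=\mu,M_1,\dots,M_{N+1}$ in $[-1,1]$ and signs $\xi_0,\dots,\xi_{N+1}$. Given the earlier signs, $\xi_i\in\{\pm1\}$ has mean $M_i$. For $i\le N$, let $I_i$ be the indicator of the event $|M_i|\le1/2$, and set

$$P_i=\mathrm E[M_i^2],\qquad \nu_i=\mathrm E[I_i(1-M_i^2)],\qquad a_i=\frac{P_i+\kappa_i}{\nu_i},$$

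$$M_{i+1}=M_i-a_iI_i(\xi_i-M_i).$$

We check by induction that this is well defined and that $P_i\le1/(4m)$, where $m=N+3-i$. The bound holds at $i=0$. Suppose that it holds at some $i\le N$, so that $m\ge3$.

Pointwise, $I_i(1-M_i^2)\ge1-4M_i^2$. Hence $\nu_i\ge1-1/m$ and $a_i\le1/(2(m-1))\le1/4$. If $I_i=1$, then $|M_{i+1}|\le\frac12+\frac14\cdot\frac32<1$, and otherwise $M_{i+1}=M_i$. Finally,

$$P_{i+1}=P_i+\frac{(P_i+\kappa_i)^2}{\nu_i}\le\frac1{4m}+\frac1{4m(m-1)}=\frac1{4(m-1)},$$

which completes the induction.

The martingale property gives $\mathrm E[\xi_i]=\mu$ for all $i$. For $i<j$, it gives

$$\mathrm E[\xi_i\xi_j]=\mathrm E[\xi_iM_{i+1}]=P_i-a_i\nu_i=-\kappa_i .$$

**Step 2: From random signs to vectors.** All the probabilities above are rational. The process can therefore be realized on a space of $k$ equally likely outcomes, for some integer $k$. Let $h_i\in\{\pm1\}^k$ list the values of $\xi_i$, and let $y=\mathbf 1/\mu$. Then (10) holds and $GR=d/\mu$.

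**Step 3: Growth of the objective.** By induction and Lemma 3, the Polyak stepsizes $\gamma_t=cf(w_t)/d$ are positive, $\|g_t\|=G$, and $f(w_t)$ is nondecreasing for $t\le K$. Put $U_i=f(w_{in})/d\ge1$.

For $1\le i\le N-1$, each block receives its $(i+1)$-th write during the steps $in,\dots,in+n-1$. This write has $\Delta^{(i)}\ge n\gamma_{(i-1)n}=\theta U_{i-1}$. With $\varepsilon_i=\theta\kappa_i$, Lemma 3 gives

$$U_{i+1}\ge U_i+\varepsilon_iU_{i-1}.$$

Let $\tilde U$ solve this recursion with equality, from $\tilde U_0=\tilde U_1=1$. Then $U_i\ge\tilde U_i$. Both $\tilde U_i$ and $\varepsilon_i$ are nondecreasing, so $\tilde U_i\le(1+\varepsilon_i)\tilde U_{i-1}$. It follows that

$$\frac{\tilde U_{i+1}}{\tilde U_i}\ge\frac{1+2\varepsilon_i}{1+\varepsilon_i}\ge\exp(\varepsilon_i-2\varepsilon_i^2).$$

Moreover,

$$\sum_{i=1}^{N-1}\varepsilon_i=\frac\theta4\sum_{m=4}^{N+2}\frac1m\ge\frac\theta4\log\frac{N+3}{4},\qquad \sum_{i=1}^{N-1}2\varepsilon_i^2\le\frac12\sum_{m\ge4}\frac1{m^2}\le\frac16 .$$

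Thus $U_N\ge\frac12e^{-1/6}(N+3)^{\theta/4}$. Since $N+3\le4K/n$,

$$\frac{f(w_K)}{GR}\ge\mu U_N\ge\frac{e^{-1/6}}{8}(N+3)^{-b}\ge\frac{e^{-1/6}}{16}\left(\frac nK\right)^b\ge\frac1{20}\left(\frac nK\right)^b.\qquad∎$$

### C.3 Proof of Proposition 1

Write the first $K+1$ coordinates as $(a,y_1,y_2)$ with $a\in\mathbb R^{K-1}$. Any further coordinates stay at zero. Let $\delta=1/(3\sqrt K)$, choose $\varepsilon$ with $|1-c|\delta<\varepsilon<\delta$, and define

$$f=\max\{\|a\|_\infty,\ \varepsilon(y_1-2y_2),\ y_2\}.$$

This function is 1-Lipschitz and attains its minimum $0$ at the origin. The oracle returns the gradient of an active linear piece. Start at $(\delta\mathbf 1,1,0)$, so that $R\le\sqrt{10}/3$.

Each of the first $K-1$ steps changes a new entry of $a$ from $\delta$ to $(1-c)\delta$. These steps have one nonzero entry, so they create no compression error.

After them, the second piece is the only active one, and the next step is $\frac c5(1,-2)$ in the coordinates $(y_1,y_2)$. For every $k\ge1$, Top-$k$ writes the coordinate $y_2$, which becomes $2c/5$. Hence $f(w_K)\ge2c/5\ge cGR/3$. ∎
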